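\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\numberwithin{equation}{section}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\title{Proximity Operators of Semialgebraic Functions of Power Sums:\\
A Half-Degree Principle and Polynomial Time at Fixed Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the proximity operator of an arbitrary semialgebraic function of the first $d$ power sums of $x\in\R^n$. Such a function may be nonconvex, discontinuous and extended-valued. The class contains the indicator of every set defined by symmetric polynomial equations and inequalities of degree at most $d$. For fixed $d$ and $L$-bit data, we show that the proximal objective can be minimized globally over a given ball, to accuracy $2^{-L}$, in time $(n+n^{\lfloor d/2\rfloor-1})\poly(L,\log n)$. This is nearly linear in $n$ for $d\le5$. The output lies within $2^{-L}$ of a near-minimizer that satisfies all constraints exactly. The proof rests on a half-degree principle that remains valid when a linear term destroys the symmetry. Polynomial time persists when the penalty also involves fixed rational powers and a fixed number of variable thresholds. This covers nonconvex $\ell_p$ balls and norm ratios with fixed rational exponents, cardinality, order statistics, and semialgebraic combinations of a fixed number of them. Under the Exponential Time Hypothesis, the exponent of $n$ must grow linearly with $d$.
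\end{abstract}

\section{Introduction}\label{sec:intro}

Many penalties in sparse modeling and statistics have the form
\begin{equation}\label{eq:intro}
f(x)=\Phi\bigl(p_1(x),\dots,p_d(x)\bigr),\qquad p_j(x):=\sum_{i=1}^n x_i^j,
\end{equation}
possibly with $x$ replaced by the vector $|x|$ of magnitudes or by a root of it. Examples are the ratio and the difference of the $\ell_1$ and $\ell_2$ norms, skewness, kurtosis, and the indicator of an $\ell_p$ ball with rational $p$. The outer function $\Phi$ couples all coordinates, and $f$ is usually nonconvex. Splitting methods access such a penalty through
\begin{equation}\label{eq:prox}
\prox_f(y):=\operatorname*{argmin}_{x\in\R^n}Q(x),\qquad Q(x):=\tfrac12\|x-y\|_2^2+f(x),
\end{equation}
which is a global optimization problem in $n$ variables.

Earlier work approaches this problem from two sides. On one side are methods for individual penalties, such as $\ell_1-\ell_2$ \cite{LY}, $\ell_1/\ell_2$ \cite{Tao}, and $\ell_p$ balls \cite{WLX}. Jia, Prater-Bennette and Shen \cite{JPS} reduce the problem for scale and signed permutation invariant functions to one on the sphere, and study it for $\ell_1/\ell_2$ and its square. Our starting point is the solution for $\ell_1/\ell_2$ by Shen and Song \cite{SS}. They sort the data, attach at most one candidate to each support size, and compare the candidates through prefix sums in $O(n\log n)$ operations. Their stationarity equations are linear once one multiplier is fixed, and this leads to a quartic. It is natural to ask whether the tractability comes from that special algebra or from the symmetry.

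On the other side is the degree principle of Timofte \cite{Tim} and Riener \cite{Rie}. For $d\ge2$, a solvable system of symmetric polynomial equations of degree at most $d$ has a real solution with at most $d$ distinct coordinates. Nonnegativity of one such polynomial can be tested on points with at most $\max\{2,\lfloor d/2\rfloor\}$ distinct coordinates. The underlying geometry goes back to Arnold, Givental and Kostov; see \cite{Arn,Kos}. These results, like the critical point algorithms of \cite{FLSSV}, need the objective to be symmetric as well. In \eqref{eq:prox} it is not, and a minimizer may have $n$ distinct coordinates. The Euclidean distance degree \cite{DHOST}, which governs exact algebraic methods, can be exponential in $n$. Sorting restricts the problem to a cone, as in \cite{KTR}, but leaves a nonconvex problem in $n$ variables.

We show that symmetry and bounded degree suffice. Sorting forces the coordinates that use the same branch of the stationarity equation to be consecutive. Each such run is described by a bounded number of parameters. Its moments are algebraic functions of these parameters, of very high degree, but they have accurate polynomial approximations that can be assembled from prefix sums. The approximation error in the moments can then be removed exactly by moving $d$ coordinates of the run.

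There are three main results.
First, Theorem~\ref{thm:half} is a half-degree principle for linear objectives. On every level set of $(p_1,\dots,p_d)$, a linear function with distinct coefficients has a maximizer made of at most $d-1$ runs, and at most $\lfloor d/2\rfloor$ of them contain more than one coordinate.
Second, for fixed $d$ and any semialgebraic $\Phi$ given as input, Theorem~\ref{thm:main} minimizes $Q$ over a given ball to accuracy $2^{-L}$ in time
\[
(n+n^{\lfloor d/2\rfloor-1})\poly(L,\log n).
\]
Here $L$ also bounds the description of $\Phi$ and of each input number, and $f$ is assumed bounded below on the ball. With a larger exponent, the theorem allows fixed rational powers and a fixed number of variable thresholds. In particular, the distance to any set defined by symmetric polynomials of fixed degree can be computed to $L$ bits in polynomial time (Corollary~\ref{cor:dist}). We know of no earlier polynomial-time algorithm for this problem.
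Third, Theorem~\ref{thm:eth} shows that an exponent linear in $d$ is unavoidable under the Exponential Time Hypothesis. Proposition~\ref{prop:hard} shows that two small enlargements of the problem are NP-hard at degree four.

Section~\ref{sec:moments} defines the class of penalties and the computational task. Section~\ref{sec:structure} proves the half-degree principle. Section~\ref{sec:algorithm} contains the algorithm, and Section~\ref{sec:limits} the lower bounds.

\section{Proximity operator via moments}\label{sec:moments}

Fix integers $b\ge1$, $k\ge0$ and $d\ge2b$. Put $\phi(z):=\sign(z)|z|^b$, and write every $x\in\R^n$ as $x_i=\phi(z_i)$. A \emph{knot vector} is a sequence $\theta_1<\dots<\theta_k$ of real numbers. If $b>1$, we require that $k\ge1$ and that one knot is $0$. The knots divide $\R$ into $2k+1$ \emph{cells} $C_0,\dots,C_{2k}$, namely $k$ points and $k+1$ open intervals. On each cell, $\phi$ agrees with one of the polynomials $\pm z^b$. Define
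\[
M_{c,j}(x,\theta):=\sum_{i:\,z_i\in C_c}z_i^j,\qquad 0\le c\le2k,\quad 0\le j\le d .
\]
Thus $M_{c,0}$ counts the coordinates in a cell, and $\|x\|_2^2=\sum_cM_{c,2b}$.

\begin{defn}\label{def:penalty}
A \emph{moment penalty of type $(d,k,b)$} is a function
\[
f(x)=\inf\bigl\{t:\ (t,\theta,M(x,\theta))\in E\text{ for some knot vector }\theta\bigr\},
\]
where $\inf\emptyset=+\infty$ and the set $E$ is given by a Boolean combination of polynomial equations and inequalities with integer coefficients.
\end{defn}

\begin{example}
Type $(d,0,1)$ consists of the functions \eqref{eq:intro} with $\Phi$ semialgebraic over $\mathbb Q$ and extended-valued. Every symmetric polynomial of degree at most $d$ is a polynomial in $p_1,\dots,p_d$. Hence this type contains every such polynomial, restricted to any set defined by such polynomials, when the coefficients are rational. Skewness and kurtosis have type $(4,0,1)$. The ratio $\ell_1/\ell_2$ is $f_0(|x|)$ with $f_0$ of type $(2,0,1)$.

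A knot at $0$ makes $\|x\|_0$ and $\sum_i|x_i|^{j/b}$, $1\le j\le d$, linear functions of $M$. This gives $\ell_p$ balls, ratios and differences for positive rational exponents. Further knots give piecewise polynomial sums such as the Huber, SCAD and MCP penalties. A variable knot can be tied to an order statistic by constraints on the counts $M_{c,0}$. This gives quantiles, $\|x\|_\infty$, and the sum of the $K$ largest magnitudes, with $K$ part of the input.
\end{example}

An \emph{instance} consists of $E$, a vector $y\in\mathbb Q^n$, a rational radius $R\ge1$, and an accuracy $\eps=2^{-L}$. We assume that $L$ bounds the bit length of $R$, of each $y_i$, and of the formula for $E$, whose polynomials are written densely. Time means bit operations on a random access machine. Constants, including those implicit in $O(\cdot)$, may depend on $(d,k,b)$. We write $\poly$ for a quantity bounded by a polynomial in $L+\log n$.

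Assume that $f$ is bounded below on the ball of radius $R$, and let
\[
Q^*:=\inf\{Q(x):\|x\|_2\le R\}.
\]
The radius enters the running time only through its bit length. If $f\ge0$ and $f(x^0)<\infty$, any $R\ge\|y\|_2+\sqrt{2Q(x^0)}$ makes $Q^*$ the unrestricted infimum.

\begin{defn}
An \emph{$\eps$-solution} is a rational pair $(\hat x,\hat q)$ such that $|\hat q-Q^*|\le\eps$ and some $x\in\R^n$ satisfies
\[
\|x\|_2\le R,\qquad Q(x)\le Q^*+\eps,\qquad\|x-\hat x\|_2\le\eps .
\]
\end{defn}

No constraint encoded in $f$ is relaxed in this definition, since $f(x)$ is finite. An $\eps$-solution is also close to the exact proximal points of a nearby problem.

\begin{prop}
Suppose that $Q^*=\inf_{\R^n}Q$, that $(\hat x,\hat q)$ is an $\eps$-solution, and that $s:=\sqrt\eps<1$. Then every point of $\prox_{(1-s)f}((1-s)y+s\hat x)$ lies within $2\eps^{1/4}$ of $\hat x$.
\end{prop}
\begin{proof}
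Up to a constant, the new objective is $(1-s)Q+\frac s2\|\cdot-\hat x\|_2^2$. Comparing a minimizer $x'$ with $x$ gives $\|x'-\hat x\|_2^2\le\eps^2+2\eps/s\le3\sqrt\eps$.
\end{proof}

We now normalize the data. Write $Q=F+\frac12\|y\|_2^2$, where
\begin{equation}\label{eq:F}
F(x):=f(x)+\tfrac12\|x\|_2^2-\langle y,x\rangle .
\end{equation}
Only the last term is not symmetric, so we may sort $y$ increasingly. Let $\Delta$ be the largest power of two not exceeding $\eps/(Rn^2)$, and replace $y_i$ by $\Delta\lfloor y_i/\Delta\rfloor+i\Delta$. Each entry moves by at most $n\Delta$, so $F$ changes by at most $\eps$ on the ball. We may therefore work under the assumption
\begin{equation}\label{eq:sep}
y_{i+1}-y_i\ge\Delta,\qquad|y_i|\le Y,\qquad 0<\Delta\le1\le Y,
\end{equation}
where $\log(Y/\Delta)=\poly$ and every $y_i$ is an integer multiple of $\Delta$.

\section{Structural characterization}\label{sec:structure}

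By \eqref{eq:F}, we need to understand how the linear term can be increased while all moments stay fixed. We first describe the pieces from which the resulting vectors are built.

Fix an integer $\Lambda\ge1$. For $b=1$ we take $\Lambda=1$, and for $b>1$ its value is chosen in Proposition~\ref{prop:frac}. For $\pi=(\beta,\tau)$ with $0\ne\beta\in[0,\infty)^d$ and $\tau\in(0,\infty)^2$, define on $[0,1]$
\[
\lambda_\tau(v):=\tau_0(1-v)+\tau_1v,\qquad
g_\pi(v):=\frac{\sum_{l=0}^{d-1}\beta_l\,v^l(1-v)^{d-1-l}}{\lambda_\tau(v)^b},\qquad
G_\pi(v):=\frac{\int_0^vg_\pi}{\int_0^1g_\pi}.
\]
The function $G_\pi$ is a strictly increasing bijection of $[0,1]$, and it is jointly continuous in $(\pi,v)$. Hence $V(\pi,u):=G_\pi^{-1}(u)$ is continuous.

A \emph{shape} is a parameter $\pi$ with $\sum_l\beta_l=1$ and $\tau\in[1,\Lambda]^2$, such that $\tau_0=\tau_1$ or $\lambda_\tau g_\pi$ is monotone on $[0,1]$. The set $\Pi$ of shapes is compact and semialgebraic. For $b=1$ we have $\lambda_\tau=1$, and $V(\pi,\cdot)$ is the quantile function of a mixture of beta distributions.

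\begin{defn}
An index interval $I=\{i_0,\dots,i_1\}$ is a \emph{run} of $z\in\R^n$ if $i_0=i_1$, or if there are $a\in\R$, $w\ge0$ and $\pi\in\Pi$ with
\begin{equation}\label{eq:run}
z_i=a+wV(\pi,u_i),\qquad u_i:=\frac{y_i-y_{i_0}}{y_{i_1}-y_{i_0}},\qquad i\in I .
\end{equation}
\end{defn}

A block of equal coordinates is a run with $w=0$. Runs take over the role that such blocks have in the classical degree principle. The sign condition on $\beta$ comes from the following elementary fact.

\begin{lem}\label{lem:positive}
Let $N$ be a real polynomial of degree at most $d-1$ that is positive on $(0,1)$ and has no complex root with real part in $(0,1)$. Then $N(v)=\sum_l\beta_lv^l(1-v)^{d-1-l}$ with all $\beta_l\ge0$.
\end{lem}
\begin{proof}
Up to a positive constant, $N$ is a product of factors $s+c$ and $s^2+cs+c'$, where $c,c'\ge0$ and $s$ is $v$ or $1-v$. Expand the product as a polynomial in $v$ and $1-v$. Then raise each term to degree $d-1$ by multiplying it by a power of $v+(1-v)$.
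\end{proof}

\begin{thm}[Half-degree principle]\label{thm:half}
Let $b=1$, $d\ge2$ and $y_1<\dots<y_n$. Let $J\subseteq\R$ be a closed interval with $e\in\{0,1,2\}$ finite endpoints. For every $z\in J^n$ there is $z^*\in J^n$ with
\[
p_j(z^*)=p_j(z)\quad(1\le j\le d),\qquad\langle y,z^*\rangle\ge\langle y,z\rangle,
\]
whose index set splits into at most $d-1+e$ runs. At most $\lfloor d/2\rfloor+e$ of these runs have more than one index.
\end{thm}
\begin{proof}
The level sets of the power sums may be singular, so we use a penalty, as in McShane's proof of the multiplier rule \cite{McS}. For an integer $K\ge1$, let $z^K$ maximize
\begin{equation}\label{eq:penalized}
\langle y,\zeta\rangle-K\sum_{j=1}^d\bigl(p_j(\zeta)-p_j(z)\bigr)^2
\end{equation}
over $\zeta\in J^n$. The term $j=2$ ensures that a maximizer exists. Comparison with $\zeta=z$ shows that the sequence $z^K$ is bounded, that $\langle y,z^K\rangle\ge\langle y,z\rangle$, and that $p_j(z^K)\to p_j(z)$. Exchanging two coordinates shows that $z^K$ is nondecreasing.

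The coordinates of $z^K$ at the endpoints of $J$ form at most $e$ runs. Every other coordinate satisfies
\begin{equation}\label{eq:stationary}
P(z_i^K)=y_i,\qquad P(s):=2K\sum_{j=1}^dj\bigl(p_j(z^K)-p_j(z)\bigr)s^{j-1}.
\end{equation}
If $P$ is constant, there is at most one such coordinate. Otherwise, cut $\R$ at the real parts of all complex roots of $P'$, and assign each cut point to the piece on its right. This gives at most $d-1$ pieces, and $P'$ has constant nonzero sign in the interior of each. The coordinates in one piece have consecutive indices. A decreasing piece contains at most one coordinate satisfying \eqref{eq:stationary}, because $z^K$ is nondecreasing and $y$ is strictly increasing.

Suppose that an increasing piece contains at least two such coordinates, and let $[a,a+w]$ be their range. Then $w>0$, and Lemma~\ref{lem:positive} applies to $P'(a+wv)$. Thus
\[
\frac{P(a+wv)-P(a)}{P(a+w)-P(a)}=G_\pi(v)
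\]
for a shape $\pi$. By \eqref{eq:stationary}, these coordinates form a run.

It remains to count the increasing pieces. Consider two successive ones and the closed gap between them. If the gap contains a decreasing piece, then $P'$ changes sign at least twice in the gap. Otherwise the gap is one cut point, which is the real part of a conjugate pair of roots or a real root of even multiplicity. In both cases, at least two roots of $P'$, counted with multiplicity, have their real part in the gap. Different gaps are disjoint. If there are $q$ increasing pieces, then $2(q-1)\le d-2$, so $q\le\lfloor d/2\rfloor$.

Each $z^K$ therefore has the stated structure. Pass to a subsequence on which the partition into runs is constant, $z^K$ converges, and the parameters $a,w,\pi$ of every run converge. Since $\Pi$ is compact and $V$ is continuous, the limit $z^*$ has all the required properties.
\end{proof}

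\begin{example}
For $d=2$ and $J=[0,\infty)$, the polynomial $P$ is affine. The proof gives a block of zeros followed by a block that is affine in the data. This is the form of the candidates in \cite{SS}. For $d=4$ or $5$ and $J=\R$, at most two runs have more than one index, so there are still only $O(n)$ partitions to examine.

The number $\lfloor d/2\rfloor$ cannot be lowered for $J=\R$. Suppose that $z$ takes $q=\lfloor d/2\rfloor$ distinct values $c_1,\dots,c_q$, each more than $2d$ times. The moments force $\sum_i\prod_l(z_i^*-c_l)^2=0$ and determine the multiplicities, so $z^*$ is a permutation of $z$. A nonconstant run is strictly increasing. With at most $d-1$ runs, every value $c_l$ therefore needs its own constant run of length at least two.
\end{example}

For fractional powers, the stationarity equation has a pole at the origin. A few more cuts deal with it.

\begin{prop}\label{prop:frac}
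Let $b>1$ and assume \eqref{eq:sep}. There is a constant $C_0\ge1$ such that the following holds with $\Lambda=\lceil5dC_0Y/\Delta\rceil$. Let $J$ be a compact interval not containing $0$. For every $z\in J^n$ there is $z^*\in J^n$ with
\[
p_j(z^*)=p_j(z)\quad(1\le j\le d),\qquad\sum_iy_i\phi(z_i^*)\ge\sum_iy_i\phi(z_i),
\]
whose index set splits into at most $6d$ runs.
\end{prop}
\begin{proof}
Replace the first term of \eqref{eq:penalized} by $\sum_iy_i\phi(\zeta_i)$. Since $\phi$ is strictly increasing, the maximizers $z^K$ are again nondecreasing. The passage to the limit is unchanged, so it suffices to split $z^K$ into runs.

The interior coordinates satisfy $P(z_i^K)=y_i$, where now
\[
P(s)=\sum_{l=1-b}^{d-b}c_ls^l
\]
is the polynomial of \eqref{eq:stationary} divided by $\phi'(s)$. We may assume that $P$ is not constant. Then $s^bP'(s)$ and $s^b(sP'(s))'$ are nonzero polynomials of degree at most $d-1$. Cut $J$ at the real parts of their roots. This gives at most $2d-1$ pieces, on each of which $P$ and $|s|P'(s)$ are monotone. A decreasing piece again contains at most one interior coordinate.

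On an increasing piece, let $[\alpha,\omega]$ be the range of the magnitudes of the interior coordinates. Suppose that $\omega/\alpha>\Lambda$. By monotonicity, $|P|\le Y$ between the extreme coordinates. Equivalence of norms on the span of $s^{1-b},\dots,s^{d-b}$ over $[1,2]$, followed by rescaling, gives
\[
|c_l|\alpha^l\le C_0Y,\qquad|c_l|(\omega/2)^l\le C_0Y
\]
with $C_0$ depending only on $d$ and $b$. Use the first bound for $l<0$ and the second for $l>0$. It follows that
\[
|P(s)-c_0|\le2dC_0Y/\Lambda<\Delta/2\qquad\text{whenever }\Lambda\alpha<|s|<\omega/\Lambda .
\]
By \eqref{eq:sep}, at most one coordinate lies in this middle zone. So, whatever the value of $\omega/\alpha$, the coordinates of the piece split into at most three consecutive groups, in each of which the magnitudes differ by a factor of at most $\Lambda$.

Consider a group with at least two coordinates and range $[a,a+w]$. Choose $\tau\in[1,\Lambda]^2$ proportional to $(|a|,|a+w|)$, so that $\lambda_\tau(v)$ is proportional to $|a+wv|$. Lemma~\ref{lem:positive}, applied to $|a+wv|^bP'(a+wv)$, shows that $P'(a+wv)$ is a positive multiple of some $g_\pi(v)$ with $\sum_l\beta_l=1$. The product $\lambda_\tau g_\pi$ is monotone. Hence $\pi\in\Pi$ and the group is a run. The total number of runs is at most $3(2d-1)+2\le6d$.
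\end{proof}

\section{Algorithms and complexity}\label{sec:algorithm}

Section~\ref{sec:structure} leaves polynomially many partitions, each with a bounded number of real parameters. Two obstacles remain. The moments of a run are sums of up to $n$ algebraic functions of its shape, and a uniform grid over the shapes would cost a power of $1/\eps$. Moreover, $f$ may be infinite after an arbitrarily small error in the moments. We treat these in turn.

We use the following classical fact about cylindrical algebraic decomposition \cite{Col}, \cite[Chapter~11]{BPR}.

\medskip\noindent
\textbf{(CAD)} \emph{Consider first-order formulas over the reals with a fixed total number of variables and densely written integer polynomials. In time polynomial in the length of the formula, one can eliminate quantifiers, decide whether the defined set is empty, and find an algebraic point of a nonempty set. That point can be approximated to $L'$ bits in time polynomial in the length and $L'$.}

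\medskip
Assume \eqref{eq:sep} and set
\[
\delta:=\frac{\Delta}{2Y},\qquad\gamma:=\frac{\delta}{15^d\Lambda^b},\qquad\xi:=\Lambda^{-b}(\gamma/2)^d .
\]
The logarithms of their reciprocals are $\poly$. Consecutive numbers $u_i$ in \eqref{eq:run} differ by at least $\delta$. For $\pi\in\Pi$,
\[
\Lambda^{-b}\bigl(v(1-v)\bigr)^d\le g_\pi(v)\le1,\qquad\text{and hence}\qquad\int_0^1g_\pi\ge15^{-d}\Lambda^{-b}.
\]
Consequently,
\begin{equation}\label{eq:gaps}
V(\pi,u')-V(\pi,u)\ \ge\ \int_{V(\pi,u)}^{V(\pi,u')}g_\pi\ \ge\ \gamma
\qquad\text{whenever }u'-u\ge\delta .
\end{equation}

The next lemma is where the positivity of the coefficients $\beta_l$ is used. It shows that $V$ is analytic under \emph{relative} perturbations of its arguments.

\begin{lem}\label{lem:holo}
There is a constant $c>0$ such that the following holds with $r=c/\log(2\Lambda)$. For $\pi^0=(\beta^0,\tau^0)\in\Pi$ and $u_0\in[\delta,1-\delta]$, consider the polydisc
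\[
|\beta_l-\beta_l^0|\le r(\beta_l^0+\xi),\qquad|\tau_j-\tau_j^0|\le r\tau_j^0,\qquad|u-u_0|\le ru_0(1-u_0).
\]
On it there is a holomorphic function of modulus at most $1$ that equals $V$ at all real points with $\beta\ge0$.
\end{lem}
\begin{proof}
Write $g=g_{\pi^0}$, $\lambda=\lambda_{\tau^0}$, $v_0=V(\pi^0,u_0)$ and $s_0=v_0(1-v_0)$. Put $A_0=\int_0^{v_0}g$ and $A_1=\int_{v_0}^1g$. By \eqref{eq:gaps}, $v_0\in[\gamma,1-\gamma]$ and
\begin{equation}\label{eq:xi}
\min\{A_0,A_1,g(v_0)\}\ge\xi .
\end{equation}
We first show that
\begin{equation}\label{eq:hazard}
\min\{A_0,A_1\}\le C\log(2\Lambda)\,s_0\,g(v_0).
\end{equation}
The set of shapes is invariant under the reflection $v\mapsto1-v$, so we may assume $v_0\le1/2$. If $\lambda(v_0)\le2\tau_0^0$, then $\lambda\ge\lambda(v_0)/2$ on $[0,v_0]$. Hence $g\le2^{d+b}g(v_0)$ there, and $A_0\le2^{d+b}v_0g(v_0)$. Otherwise $\tau_1^0>\tau_0^0$ and $\lambda(v_0)<2(\tau_1^0-\tau_0^0)v_0$. In this case $\lambda g$ is monotone, so $g\le\lambda(v_0)g(v_0)/\lambda$ on one side of $v_0$. The integral over that side is at most
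\[
\lambda(v_0)g(v_0)\frac{\log(\tau_1^0/\tau_0^0)}{\tau_1^0-\tau_0^0}\le2v_0g(v_0)\log\Lambda .
\]
This proves \eqref{eq:hazard}.

Now let $(\pi,u)$ lie in the polydisc, and define $g_\pi$ by the same formula as before. Split $\beta_l-\beta_l^0$ into a part of modulus at most $r\beta_l^0$ and a part of modulus at most $r\xi$. The numerator of $g$ and the function $\lambda$ are sums of nonnegative terms, and $\lambda\ge1$. Therefore
\[
g_\pi(v)=g(v)(1+O(r))+O(r\xi),\qquad v\in[0,1].
\]
By \eqref{eq:xi}, the integrals $\tilde A_0,\tilde A_1$ of $g_\pi$ over $[0,v_0]$ and $[v_0,1]$ satisfy $\tilde A_j=A_j(1+O(r))$.

Let $\sigma>0$ be a small constant. On the complex disc $|v-v_0|\le\sigma s_0$, both $v/v_0$ and $(1-v)/(1-v_0)$ equal $1+O(\sigma)$. The same termwise comparison, together with \eqref{eq:xi}, gives $g_\pi(v)=g(v_0)(1+O(\sigma+r))$ on this disc. Consider
\[
H(v):=(1-u)\tilde A_0-u\tilde A_1+\int_{v_0}^vg_\pi .
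\]
We have $(1-u_0)A_0=u_0A_1\le\min\{A_0,A_1\}$. Also, $u/u_0$ and $(1-u)/(1-u_0)$ equal $1+O(r)$. On the boundary of the disc, \eqref{eq:hazard} thus gives
\[
|H(v)-g(v_0)(v-v_0)|\le C'\bigl(r\log(2\Lambda)+\sigma(\sigma+r)\bigr)s_0g(v_0)<\sigma s_0g(v_0),
\]
if first $\sigma$ and then $c$ are chosen small enough. By Rouch\'e's theorem, $H$ has exactly one zero in the disc. This zero depends holomorphically on $(\pi,u)$ and has modulus at most $1$. For real parameters it is real by uniqueness, so it lies in $(0,1)$. If in addition $\beta\ge0$, the equation $H(v)=0$ says that $G_\pi(v)=u$.
\end{proof}

Logarithmically many scales now cover all shapes. The use of geometric subdivisions to obtain approximations of size polynomial in $\log(1/\eps)$ is familiar from analytic parametrization \cite{Yom,BN}. Lemma~\ref{lem:holo} allows us to do it with ordinary boxes.

\begin{lem}\label{lem:table}
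Let $0<\eta_0\le1$ with $\log(1/\eta_0)=\poly$. In time $\poly$ one can compute rational boxes $B$ covering $\Pi$, a partition of $[\delta,1-\delta]$ into intervals $U$, and rational polynomials $\widetilde V_{B,U}$ such that $|\widetilde V_{B,U}-V|\le\eta_0$ on $B\times U$.
\end{lem}
\begin{proof}
There are at most $q=d+3$ variables; the variables $\tau$ are absent if $\Lambda=1$. Put $\varrho=2^{-q-1}$. Subdivide the ranges $[0,1]$ of $\beta_l$, $[1,\Lambda]$ of $\tau_j$, and $[\delta,1-\delta]$ of $u$. We require each interval to have length at most $\varrho$ times the radius that Lemma~\ref{lem:holo} assigns to any of its points. A dyadic subdivision followed by a uniform one achieves this with $O(r^{-1}\log(1/\xi))$ intervals per variable. Keep the boxes $B$ that meet $\Pi$, which is decided by (CAD).

Expand $V$ about a point of $(B\cap\Pi)\times U$, and truncate the series at degree $D$ in each variable. By Cauchy's estimates, the error on $B\times U$ is at most $q2^q\varrho^{D+1}$. Interpolation at $D+1$ equally spaced nodes has Lebesgue constant at most $2^D$, since the $j$th Lagrange polynomial is bounded by $\binom Dj$. The tensor-product interpolant of $V$ therefore has error at most
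\[
(1+2^{qD})\,q2^q\varrho^{D+1}\le q2^{-D}.
\]
It suffices to take $D=\lceil\log_2(2q/\eta_0)\rceil$ and to know the values at the nodes within $2^{-qD}\eta_0/2$.

These values are found by bisection. For rational arguments, $\int_0^vg_\pi$ is a rational number plus a rational multiple of $\log(\lambda_\tau(v)/\tau_0)$. So $G_\pi(v)$ can be evaluated to $\poly$ bits in time $\poly$. This precision is enough, because integration over the middle third of $[v,v']$ gives $G_\pi(v')-G_\pi(v)\ge\Lambda^{-b}((v'-v)/3)^d$.
\end{proof}

The separation \eqref{eq:gaps} lets us remove small moment errors exactly.

\begin{lem}\label{lem:correct}
Let $v_1,\dots,v_d\in[\gamma,1-\gamma]$ have pairwise distances at least $\gamma$, and let $0<\eps_1<\gamma/4$. If $|e_j|\le\eps_1(\gamma/4)^{d-1}$ for $1\le j\le d$, there is $v'\in[0,1]^d$ with $\|v'-v\|_\infty\le\eps_1$ and $p_j(v')=p_j(v)+e_j$ for all $1\le j\le d$.
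\end{lem}
\begin{proof}
Starting from $v$, solve the differential equations $\sum_lj\,v_l^{j-1}\dot v_l=e_j$. They give $\dot v_l=\sum_jc_{lj}e_j/j$, where $\sum_jc_{lj}s^{j-1}$ is the $l$th Lagrange polynomial of the current nodes. While no node has moved by more than $\gamma/4$, the nodes lie in $[0,1]$ and are at least $\gamma/2$ apart. Then $\sum_j|c_{lj}|\le(4/\gamma)^{d-1}$, so $|\dot v_l|\le\eps_1$. The solution therefore exists up to time $1$, and its endpoint is $v'$.
\end{proof}

We can now define the low-dimensional problems that the algorithm solves. Set
\begin{equation}\label{eq:kappa}
\kappa:=\begin{cases}(k+1)\lfloor d/2\rfloor+3k-1,&b=1,\\ 7d(k+1),&b>1,\end{cases}
\end{equation}
and choose the tolerances
\[
\eps_1:=\min\Bigl\{\frac\gamma5,\ \frac{\eps}{2b(5R)^bYn}\Bigr\},\qquad
\eta:=\frac{\eps_1}2\Bigl(\frac\gamma4\Bigr)^{d-1},\qquad
\eta_0:=\frac{\eta}{nd2^d}.
\]

Call an index interval \emph{long} if it has at least $d+2$ elements. A \emph{pattern} consists of the following data:
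\begin{itemize}
\item a partition of $\{1,\dots,n\}$ into at most $7d(d+1)(k+1)$ intervals, of which at most $\kappa+1$ are long and the others are singletons;
\item a cell index $c(I)$ for each interval $I$ and, if $b>1$, the index of the knot that equals $0$;
\item a box $B_I$ from Lemma~\ref{lem:table} for each long interval $I$.
\end{itemize}
Once the order of the long intervals and singletons is fixed, the lengths of the long intervals have a prescribed sum. Hence there are at most $n^\kappa\poly$ patterns.

The \emph{program} of a pattern has variables $t$, $\theta$, a variable $a_I$ for each interval, and variables $w_I,\pi_I,m_{I,1},\dots,m_{I,d}$ for each long interval. For an interior index $i$ of a long interval, let $\tilde v_i:=\widetilde V_{B_I,U}(\pi_I,u_i)$, where $u_i$ is defined by \eqref{eq:run} and $U$ contains $u_i$. At its first and last indices, let $\tilde v_i$ be $0$ and $1$. For a singleton, set $w_I$, $\tilde v_i$ and $m_{I,1},\dots,m_{I,d}$ equal to $0$. In both cases put $m_{I,0}:=|I|$. Define
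\[
\widetilde M_{c,j}:=\sum_{I:\,c(I)=c}\ \sum_{l=0}^j\binom jl a_I^{j-l}w_I^l\,m_{I,l},
\qquad
\tilde x_i:=\pm(a_I+w_I\tilde v_i)^b\quad(i\in I),
\]
where $\pm z^b$ is the polynomial that represents $\phi$ on the cell $c(I)$. The program is
\begin{equation}\label{eq:program}
\begin{aligned}
\text{minimize}\quad&t+\tfrac12\sum_c\widetilde M_{c,2b}-\sum_iy_i\tilde x_i\\
\text{subject to}\quad&\theta\text{ is a knot vector, with the prescribed zero if }b>1,\\
&(t,\theta,\widetilde M)\in E,\qquad\textstyle\sum_c\widetilde M_{c,2b}\le R^2,\\
&w_I\ge0,\qquad a_I,\ a_I+w_I\in C_{c(I)}\cap[-R,R]\qquad\text{for all }I,\\
&\pi_I\in B_I\cap\Pi,\qquad\textstyle\bigl|m_{I,j}-\sum_{i\in I}\tilde v_i^{\,j}\bigr|\le\eta\qquad\text{for long }I,\ 1\le j\le d .
\end{aligned}
\end{equation}
The tolerance $\eta$ applies to the moments of a run \emph{after} it has been rescaled to $[0,1]$. For this reason the next lemma needs no lower bound on the widths $w_I$ and no regularity of $E$.

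\begin{lem}\label{lem:twosided}
The programs \eqref{eq:program} have the following properties.
\begin{enumerate}
\item[(i)] For every feasible point of a program, with objective value $q$, there is $x\in\R^n$ with $\|x\|_2\le R$, $F(x)\le q+\eps$ and $\|x-\tilde x\|_2\le\eps$.
\item[(ii)] If $\|x\|_2\le R$ and $F(x)<q<\infty$, some program has a feasible point with objective value at most $q+\eps$.
\end{enumerate}
\end{lem}
\begin{proof}
We use two estimates. For a long interval and $\pi_I\in B_I\cap\Pi$, Lemma~\ref{lem:table} gives
\begin{equation}\label{eq:momerr}
\Bigl|\sum_{i\in I}\tilde v_i^{\,j}-\sum_{i\in I}V(\pi_I,u_i)^j\Bigr|\le nd2^d\eta_0=\eta .
\end{equation}
Also, if $|a|\le R$ and $0\le w\le2R$, the map $v\mapsto(a+wv)^b$ is $b(5R)^b$-Lipschitz on $[-2,2]$. On that interval, therefore,
\begin{equation}\label{eq:lip}
|v-v'|\le2\eps_1\quad\Longrightarrow\quad|(a+wv)^b-(a+wv')^b|\le\frac{\eps}{Yn}.
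\end{equation}

(i) On a long interval, start from $v_i=V(\pi_I,u_i)$. By \eqref{eq:momerr}, the power sums of these numbers differ from $m_{I,j}$ by at most $2\eta$. The interval has at least $d$ interior indices, and by \eqref{eq:gaps} any $d$ of them satisfy the hypothesis of Lemma~\ref{lem:correct}. After correcting these $d$ values, we have $v_i\in[0,1]$, $|v_i-\tilde v_i|\le2\eps_1$, and
\[
\sum_{i\in I}v_i^j=m_{I,j},\qquad1\le j\le d .
\]
On singletons put $v_i=0$. Let $z_i=a_I+w_Iv_i$ and $x_i=\phi(z_i)$. Cells are convex, so $z_i\in C_{c(I)}$. The binomial theorem now gives $M(x,\theta)=\widetilde M$ exactly. Hence $f(x)\le t$ and $\|x\|_2^2=\sum_c\widetilde M_{c,2b}\le R^2$. The remaining assertions follow from \eqref{eq:lip}.

(ii) Choose $(t,\theta)$ with $(t,\theta,M(x,\theta))\in E$ and $t+\frac12\|x\|_2^2-\langle y,x\rangle\le q$. Sorting $x$ increasingly preserves $M$ and does not decrease $\langle y,x\rangle$. After sorting, the coordinates $z_i$ in each cell have consecutive indices. Those at a knot form one run.

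In each open cell that contains coordinates, apply Theorem~\ref{thm:half} if $b=1$ and Proposition~\ref{prop:frac} if $b>1$. Take for $J$ the convex hull of these coordinates. If $b=1$, extend $J$ to infinity in each direction in which the cell is unbounded. This step also preserves $M$ and does not decrease $\langle y,x\rangle$.

The new vector has at most $7d(k+1)$ runs. If $b=1$, the intervals $J$ have at most $2k$ finite endpoints in total. So at most $(k+1)\lfloor d/2\rfloor+2k+k=\kappa+1$ runs have more than one index. Break every run that is not long into singletons. For each long run, choose a box containing its shape $\pi_I$ and put $m_{I,j}=\sum_{i\in I}V(\pi_I,u_i)^j$.

This defines a pattern and a point with $\widetilde M=M$. The point is feasible by \eqref{eq:momerr} and the bound $|z_i|\le R^{1/b}\le R$. Its objective value is at most $q+\eps$ by \eqref{eq:lip}.
\end{proof}

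Algorithm~\ref{alg} collects the steps. Its use of prefix sums extends that of \cite{SS}. Evaluating many terms at once through local expansions is the idea of the fast multipole method \cite{GR}.

\begin{algorithm}[ht]
\caption{Global proximal minimization for a moment penalty}\label{alg}
\begin{algorithmic}[1]
\Statex \textbf{Input:} $E$, $y$, $R$, $\eps$
\State Replace $\eps$ by $\eps/8$. Sort and perturb $y$ to obtain \eqref{eq:sep}.
\State Compute the polynomials of Lemma~\ref{lem:table}, of degree at most $D$ in each variable.
\State Tabulate the prefix sums of $y_i^l$ for $0\le l\le dD+1$.
\For{each pattern}
\State Form \eqref{eq:program} from the prefix sums.
\State If it is feasible, compute a rational $q$ that exceeds its infimum by an amount in $(0,\eps]$.
\EndFor
\State If no program is feasible, report $Q^*=+\infty$.
\State Otherwise take the smallest $q$, and find a point of its program with value at most $q$.
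\State Round $\tilde x$ to $\hat x$ within Euclidean distance $\eps$, and undo the sorting.
\State \Return $\hat x$ and $\hat q=q+\frac12\|y\|_2^2$, using the original $y$.
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:main}
Fix $(d,k,b)$, and let $\kappa$ be given by \eqref{eq:kappa}. Let $f$ be a moment penalty of this type that is bounded below on the ball of radius $R$. Algorithm~\ref{alg} decides whether $Q^*<\infty$ and, if so, returns a $2^{-L}$-solution. It runs in time
\[
(n+n^\kappa)\poly(L,\log n).
\]
For type $(d,0,1)$, the exponent is $\kappa=\lfloor d/2\rfloor-1$. For $f(x)=f_0(|x|)$ with $f_0$ of type $(d,0,1)$, a variant of the algorithm has the same guarantee with exponent $\lfloor d/2\rfloor$.
\end{thm}
\begin{proof}
Let $F^*$ be the infimum of $F$ over the ball for the perturbed data, and let $q^*$ be the least infimum of the programs. By Lemma~\ref{lem:twosided}, either both are $+\infty$, or both are finite and $|q^*-F^*|\le\eps$. In the second case the selected number satisfies $q^*<q\le q^*+\eps$. Lemma~\ref{lem:twosided}(i) then gives a point $x$ of the ball with $F(x)\le F^*+3\eps$ and $\|x-\hat x\|_2\le2\eps$. For the original data, it follows that $Q(x)\le Q^*+5\eps$ and $|\hat q-Q^*|\le3\eps$. The first line of the algorithm absorbs these factors.

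Sorting, the prefix sums and the final evaluation of $\tilde x$ take time $n\poly$. We claim that each program can be written down in time $\poly$. The only sums of unbounded length in \eqref{eq:program} are
\[
\sum_{i\in I}\tilde v_i^{\,j}\quad(j\le d)\qquad\text{and}\qquad\sum_{i\in I}y_i\tilde v_i^{\,j}\quad(j\le b).
\]
For each $U$, the indices $i\in I$ with $u_i\in U$ form an interval, which is found by binary search. On that interval, each summand is one fixed polynomial in $(\pi_I,y_i)$, of degree at most $dD+1$ in $y_i$. Its sum over $i$ is obtained by replacing each power $y_i^l$ by a difference of two prefix sums. The number of variables is bounded, and all degrees and bit lengths are $\poly$. This proves the claim.

Each program is thus a first-order formula of length $\poly$ in a bounded number of variables. By (CAD), the set of its objective values has a quantifier-free description computable in time $\poly$. The infimum of that set is a root of one of the polynomials in the description, so it can be approximated in time $\poly$. Another application of (CAD) finds a point of value at most $q$. There are at most $n^\kappa\poly$ patterns, which gives the running time.

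Finally, let $f(x)=f_0(|x|)$. Changing signs reduces the problem to minimizing over $x\ge0$ with data $|y|$. Add the constraints $a_I\ge0$ to \eqref{eq:program}, and take $J=[0,\infty)$ in the proof of Lemma~\ref{lem:twosided}(ii). By Theorem~\ref{thm:half}, patterns with at most $\lfloor d/2\rfloor+1$ long intervals suffice.
\end{proof}

For projections, the radius need not be supplied.

\begin{cor}\label{cor:dist}
Fix $d\ge2$. Let $S\subseteq\R^n$ be defined by a Boolean combination of equations and inequalities in symmetric polynomials of degree at most $d$, written in the power sums with rational coefficients. Let $L$ bound the length of this formula and the bit length of each $y_i$. In time $(n+n^{\lfloor d/2\rfloor-1})\poly(L,\log n)$ one can decide whether $S$ is empty. If it is not, one can compute in the same time $\dist(y,S)$ within $2^{-L}$, and a rational point within $2^{-L}$ of some $x\in S$ with $\|x-y\|_2\le\dist(y,S)+2^{-L}$.
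\end{cor}
\begin{proof}
The set $S$ is a union of level sets of $(p_1,\dots,p_d)$. If it is nonempty, the degree principle \cite{Rie}, as stated in Section~\ref{sec:intro}, gives a point of $S$ with at most $d$ distinct coordinates. Fixing their multiplicities gives a satisfiable formula of length $\poly$ in at most $d$ variables. By (CAD), $S$ therefore has a point of norm at most $R_0=2^{\poly}$, and this bound is known in advance. Every point at least as close to $y$ has norm at most $R_0+2\|y\|_1$. Apply Theorem~\ref{thm:main} to the indicator of $S$, with this radius rounded up and with accuracy $2^{-2L-4}$.
\end{proof}

Subtracting $\frac12\|x\|_2^2$ from a moment penalty does not change its type. Theorem~\ref{thm:main} therefore also evaluates the Fenchel conjugate of a moment penalty restricted to a ball. In particular, it evaluates the support function of any set as in Corollary~\ref{cor:dist} that lies in a given ball.

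\section{Limits on further improvement}\label{sec:limits}

We first explain why the results concern accuracy $2^{-L}$ and not a closed form.

\begin{example}
For $f(x)=\sum_i(\frac13|x_i|^3-\frac12x_i^2)$ and $y\ge0$, the minimum of $Q$ is $\frac12\|y\|_2^2-\frac23\sum_iy_i^{3/2}$. If the $y_i$ are distinct primes, this number has algebraic degree $2^n$. So already for cubic moments, the optimal value satisfies no polynomial equation of bounded degree over the data, in contrast with the quartic of \cite{SS}.
\end{example}

Next we consider the exponent. The Exponential Time Hypothesis (ETH), the sparsification lemma \cite{IPZ}, and the usual splitting of variables imply the following. There is $s>0$ such that no algorithm decides in time $O(2^{sm})$ the satisfiability of formulas with $m$ clauses, at most three literals per clause, and at most three occurrences per variable.

\begin{thm}\label{thm:eth}
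Assume ETH. There is an absolute constant $c>0$ such that, for every sufficiently large fixed $d$, no algorithm approximates $Q^*$ within $1/4$ for all instances of type $(d,0,1)$ in time $n^{cd}\poly(L,\log n)$. The polynomial may depend on $d$.
\end{thm}
\begin{proof}
Let $K=\lfloor d/2\rfloor-1\ge3$. Split the clauses of a formula into $K$ groups of size at most $\lceil m/K\rceil$. For $j\ne l$, let $S_{jl}$ be the set of variables that occur in both groups $j$ and $l$. Then $\sum_{l\ne j}|S_{jl}|\le6\lceil m/K\rceil$. Using powers of distinct primes, choose pairwise coprime integers $q_{jl}=q_{lj}$, one for each unordered pair, with $2^{|S_{jl}|}\le q_{jl}=O(2^{|S_{jl}|})$. Put
\[
H_j=\prod_{l\ne j}q_{jl},\qquad H=\max_jH_j=O(2^{6m/K}),\qquad n=KH .
\]

Consider a satisfying assignment of group $j$. Read its restriction to $S_{jl}$ as an integer $s_{jl}\in[0,q_{jl})$, using one fixed order of the variables. The \emph{code} of the assignment is the integer $N_j\in[0,H_j)$ with
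\[
\frac{N_j}{H_j}\equiv\sum_{l\ne j}\sign(l-j)\frac{s_{jl}}{q_{jl}}\pmod1 .
\]
Given one assignment per group, $\sum_jN_j/H_j$ is congruent to $\sum_{j<l}(s_{jl}-s_{lj})/q_{jl}$. By coprimality, this is an integer exactly when $s_{jl}=s_{lj}$ for all pairs. Hence the formula is satisfiable if and only if there are codes $N_1,\dots,N_K$ with
\begin{equation}\label{eq:crt}
0\le N_j<H_j,\qquad\sum_jN_j/H_j\in\{0,\dots,K-1\}.
\end{equation}

The condition $x\in\{0,\dots,K\}^n$ is the symmetric equation $\sum_i\prod_{l=0}^K(x_i-l)^2=0$, which has degree at most $d$. By interpolation, on this set the counts $T_j(x):=\#\{i:x_i\ge j\}$ are affine functions of $p_1,\dots,p_K$. Let $S$ consist of those $x\in\{0,\dots,K\}^n$ for which the numbers $N_j=T_j(x)-(K-j)H-1$ satisfy \eqref{eq:crt}. The allowed ranges of $T_1,\dots,T_K$ are disjoint, decreasing, and contained in $\{1,\dots,n\}$. So every integer solution of \eqref{eq:crt} comes from a point of $S$. Define
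\[
f(x)=-\tfrac12\|x\|_2^2-2\sum_jT_j(x)^2\quad\text{on }S,\qquad f=+\infty\quad\text{elsewhere}.
\]
This is a moment penalty of type $(d,0,1)$ with a description of length $O(\log n)$.

Let $\chi(T)=1$ if $T=(K-j)H+1+N$ for some $j$ and some code $N$ of group $j$, and let $\chi(T)=0$ otherwise. Put
\[
y_i=2-4i+\chi(i)-\chi(i-1).
\]
This sequence is decreasing, and $\sum_{i\le T}y_i=-2T^2+\chi(T)$. For given counts, the largest value of $\langle y,x\rangle$ is thus $\sum_j(-2T_j^2+\chi(T_j))$. With $R=Kn$ we obtain
\[
Q^*-\tfrac12\|y\|_2^2=-\max_{x\in S}\sum_j\chi(T_j(x)).
\]
This equals $-K$ if the formula is satisfiable, and is at least $-K+1$ otherwise.

The instance has $L=O(\log n)$ and is built in time $2^{6m/K}m^{O(1)}$. Since $d\le3K$, an algorithm as in the statement would solve it in time $2^{18cm}m^{O(1)}$. This contradicts ETH when $c=s/20$ and $K>6/s$.
\end{proof}

Finally, the proof of Theorem~\ref{thm:half} sorts the coordinates. That step uses both the Euclidean metric and the fact that the permuted objects are scalars. Neither assumption can be dropped.

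\begin{prop}\label{prop:hard}
It is NP-hard to approximate either of the following quantities within $1/(3n)$.
\begin{enumerate}
\item[(i)] The squared distance, in the metric $I+ww^{\mathsf T}$ with $w$ part of the input, to a subset of $\R^n$ defined by one symmetric equation of degree four.
\item[(ii)] The squared Euclidean distance to a subset of $(\R^2)^n$ defined by two equations of degree at most four that are invariant under permutations of the $n$ points.
\end{enumerate}
\end{prop}
\begin{proof}
Let $w\in\mathbb Z^n$ and $\mu=\min_{\sigma\in\{\pm1\}^n}\langle w,\sigma\rangle^2$. Deciding whether the integer $\mu$ is zero is the NP-complete Partition problem. For (i), the squared distance from the origin to $\{x:\sum_i(x_i^2-1)^2=0\}$ is $n+\mu$. For (ii), consider the points $(x_i,\sigma_i)_{i\le n}$ with $\sum_i(\sigma_i^2-1)^2=0$ and $\sum_ix_i\sigma_i=0$. The squared distance from $(w_i,0)_{i\le n}$ to this set is $n+\mu/n$.
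\end{proof}

\section{Conclusion}

The scheme that solves the $\ell_1/\ell_2$ proximal problem consists of sorting, enumerating breakpoints, and evaluating candidates from prefix sums. We have shown that it extends, at any prescribed precision, to every moment penalty of fixed type. For functions of the first $d$ power sums, only $\lfloor d/2\rfloor-1$ breakpoints have to be enumerated, and under ETH an exponent of this order is necessary.

These are complexity results. The factor $\poly(L,\log n)$ comes from general real algebraic algorithms and is large, and we report no implementation. For $\ell_1/\ell_2$ itself, the method of \cite{SS} remains preferable, and it also lists all tied minimizers, which ours does not. Our class excludes transcendental penalties, as well as sorted penalties with an unbounded number of distinct weights such as those in \cite{GMS}.

\end{document}
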